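\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\ev}{\mathsf{F}}
\newcommand{\al}{\mathsf{G}}
\newcommand{\coal}[1]{\langle\langle #1\rangle\rangle}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Aut}{\mathcal{A}}
\title{Games on Petri Nets with Delayed Observations: a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
In the game of Adobbati, Bernardinello and Pomello on distributed
elementary net systems, a user observes the global state and moves in one
atomic step, which forces an order on concurrent events. We drop this
assumption: each user learns every event after a finite but unbounded
delay. The users cooperate, and the environment is weakly fair.
We show that any number of users are then exactly as strong as a single
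user who controls all their transitions.
For safety goals, and for Muller conditions on markings that are closed
under subsets, the delays never change the winner, and the game is solvable
in exponential time. For every other Muller condition, and for the ATL
formula $\coal{u}\ev\phi$ with $\phi$ a Boolean combination of places,
deciding the winner is $\Sigma^1_2$-complete. This holds even for one user
and a net made of seven sequential components that never synchronize.
Reachability is decidable when $\phi$ is a conjunction of places and
negated places.
\end{abstract}

\section{Introduction}
We study a group of \emph{users} who pursue a common goal against an
\emph{environment} on the unfolding of a distributed Petri net. Adobbati,
Bernardinello and Pomello \cite{ABP21} defined such a game, with goals
written in Alternating-time Temporal Logic (ATL) \cite{AHK02}. They also
identified its weak point. An event of a user occurs exactly at the global
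state in which it was chosen, so a user can win by timing a move against a
component with which it never interacts. They proposed to study the
existence of strategies when no such interleaving is imposed.

We address this problem by letting information travel asynchronously. A
user eventually learns every event of the run, but it never knows how old
its picture is, nor in which order concurrent events took place. It can
make its own events wait for others, and this is all the timing power it
has. We consider finite elementary net systems with a weakly fair
environment, and obtain the following results.
\begin{enumerate}
\item For every goal, the game reduces to a two-player game of perfect
information. The number of users is irrelevant, and they need no
communication besides observing the net (Theorem~\ref{th:red}).
\item For safety goals, and for Muller conditions closed under subsets, the
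users do as well as a central controller who observes and moves atomically.
The winner can be computed in exponential time (Theorem~\ref{th:harmless}).
\item The game is decidable for conjunctions of such goals with regular
properties of runs and with reachability of conjunctions of places and
negated places (Theorem~\ref{th:dec}).
\item Reachability of an arbitrary set of markings is
$\Sigma^1_2$-complete, and so is every Muller condition that is not closed
under subsets, already for one user (Theorem~\ref{th:main}).
\end{enumerate}
Thus atomicity is immaterial for the \emph{always} operator of ATL, while
for \emph{eventually} it makes the difference between a decidable problem
and one at the second level of the analytical hierarchy. The source of the
hardness is that a computation can be stored in the relative progress of
independent components. It then leaves no trace in the run, so even a user
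who sees every event cannot follow it.

Sect.~\ref{s:nets} fixes the notation on nets, Sect.~\ref{s:game} defines
the game, and Sect.~\ref{s:goals} the goals. Sect.~\ref{s:red} gives the
reduction to perfect information, and Sect.~\ref{s:dec} the decidable
cases. The main result is proved in Sect.~\ref{s:hard}. Sect.~\ref{s:last}
discusses related works and the limits of the model.

\section{Petri nets}\label{s:nets}
An \emph{elementary net system} $\Sigma=(P,T,F,m_0)$ has finite sets $P$ of
places and $T$ of transitions, a flow relation $F$, and an initial marking
$m_0\subseteq P$ \cite{RE98}. The pre-set $\pre{t}$ and the post-set
$\post{t}$ of each transition are non-empty and disjoint. A transition $t$
is \emph{enabled} at $m$ if $\pre{t}\subseteq m$ and
$\post{t}\cap m=\emptyset$; firing it yields
$(m\setminus\pre{t})\cup\post{t}$. As in \cite{ABP21}, all systems are
\emph{contact-free}: at reachable markings the first condition implies the
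second. Two transitions are \emph{independent} if no place is adjacent to
both.

\begin{definition}[\cite{BD11,ABP21}]
A \emph{distributed net system} is an elementary net system with a map
$\alpha:P\cup T\to\{\mathrm{env},u_1,\dots,u_k\}$, $k\ge1$, such that
$\alpha(p)=\alpha(t)$ whenever $p\in\pre{t}$.
\end{definition}
The transitions of the users $u_1,\dots,u_k$ are \emph{controllable}, the
others \emph{uncontrollable}. A marking is \emph{quiet} if it enables no
uncontrollable transition, and a \emph{deadlock} if it enables no
transition.

The \emph{events} of the unfolding of $\Sigma$ \cite{Eng91} are labelled by
transitions, and inherit their owners. We treat a \emph{run} as a set of
events, conflict-free and downward closed under causality. We identify a
B-cut with the finite run of the events that precede it, and call it a
\emph{cut}. The marking of a cut $\gamma$ is $\mu(\gamma)$. An event
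$e\notin\gamma$ is enabled at $\gamma$ if $\gamma\cup\{e\}$ is a cut. Each
transition enabled at $\mu(\gamma)$ labels exactly one such event.

A \emph{firing sequence} is a finite or infinite sequence of distinct
events whose finite prefixes are cuts. It is determined by its labels, so
it is also a word over $T$. Its events form its run. Its sequence of
markings is always taken to be infinite, by repeating the last marking if
necessary. We use two standard facts.
\begin{description}
\item[(N1)] Causality on the run of a firing sequence is generated by the
pairs $(e,e')$ such that $e$ is listed before $e'$ and their labels are not
independent.
\item[(N2)] Let an event $e$ of user $u$ be enabled at $\gamma$, and let
$\gamma'\supseteq\gamma$ be a cut. If $\gamma'\setminus\gamma$ contains no
event of $u$, then $e$ is enabled at $\gamma'$. Indeed, only $u$ can consume
the preconditions of $e$.
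\end{description}

A firing sequence is \emph{fair} if no uncontrollable event can be added to
its run. Equivalently, each uncontrollable transition is disabled
infinitely often along its sequence of markings. A firing sequence is
\emph{blocked} if it is finite and does not end in a deadlock.

\section{An asynchronous game with delayed observations}\label{s:game}
A user decides on the basis of \emph{views}, which are cuts that may lie
arbitrarily far in the past.

\begin{definition}
A \emph{strategy} of user $u$ maps each non-empty finite sequence of cuts
$v_1\cdots v_n$ either to an event of $u$ enabled at $v_n$, or to
\emph{wait}.
\end{definition}

\begin{definition}\label{d:play}
Fix a strategy for each user. A \emph{play} is an infinite sequence of
steps, starting at the empty cut. Each step is one of the following.
\begin{itemize}
\item An uncontrollable event enabled at the current cut occurs.
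\item A user $u$ takes a \emph{turn}. It receives a view: a cut that is
contained in the current cut, and contains the previous view of $u$ and all
events of $u$ that have occurred. If its strategy, applied to the sequence
of its views, returns an event, this event occurs.
\end{itemize}
Each user must take infinitely many turns, each event that occurs must
belong to some view of each user, and the resulting firing sequence must be
fair.
\end{definition}
By (N2), the event chosen in a turn is enabled at the current cut. It
occurs arbitrarily later than the events of the view, so the definition
covers delays in acting as well as in observing. A view need not be a
prefix of the firing sequence, since news of concurrent events may arrive
in any order.

A \emph{goal} is a set $W$ of firing sequences. The users \emph{win} $W$ if
they have strategies such that the firing sequence of every play is in $W$.

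\begin{example}\label{ex:two}
This net is adapted from the last example of \cite{ABP21}. The environment
moves a token back and forth between $p_0$ and $p_1$. Independently, the
user can move a token from $p_2$ to $p_3$ or to $p_4$, and the environment
returns it to $p_2$. The goal is to reach
$(p_0\wedge p_3)\vee(p_1\wedge p_4)$. A user who acts atomically wins in
one move. With delays the user loses: each move to $p_3$ may occur while
$p_1$ is marked, each move to $p_4$ while $p_0$ is marked, and the token may
be returned at once.
\end{example}

\section{Logical specification of the goals}\label{s:goals}
Let $\phi$ be a Boolean formula over places. The goal $\al\phi$ requires
that all markings satisfy $\phi$, and $\ev\phi$ that some marking does.

A \emph{Muller condition} is a family $\FF$ of non-empty subsets of a finite
set of colours. Let $\chi$ assign a colour to each marking; it is given by
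one Boolean formula per colour. The goal $\mathrm{Mul}(\FF,\chi)$ requires
that the set of colours seen infinitely often belongs to $\FF$. We say that
$\FF$ is \emph{closed under subsets} if $\emptyset\ne A\subseteq B\in\FF$
implies $A\in\FF$. For instance, $\ev\al\phi$ corresponds to a condition
closed under subsets, and $\al\ev\phi$ to one that is not.

In \cite{ABP21} the users may not stop the system when only they can move.
We express this by excluding the blocked sequences from all the goals
above.

A \emph{run goal} is a goal in which membership depends only on the run. A
goal is \emph{regular} if it is defined by a formula of monadic
second-order logic (MSO) on finite and infinite words over $T$.

We consider ATL without the next operator, and with the coalition $U$ of
all users in each quantifier. A marking $m$ satisfies $\coal{U}\eta$ if the
users win the goal $\eta$ in the system started at $m$, where the state
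subformulas of $\eta$ are read as sets of markings.

We need two facts on the analytical hierarchy \cite{Rog67}. First, a set
$S\subseteq\mathbb N$ is $\Sigma^1_2$ iff there is a $\Pi^1_1$ relation
$\Psi$ with $n\in S\Leftrightarrow\exists z\in\{0,1\}^\omega\,\Psi(n,z)$.
Second, let $\Delta$ be a finite alphabet. Every $\Sigma^1_1$ relation
between $n\in\mathbb N$ and $x\in\Delta^\omega$ can be written as
\begin{equation}\label{e:nf}
\exists\beta\in\mathbb N^\omega\ \forall j\quad (x|_j,\beta|_j)\in\mathcal T_n,
\end{equation}
where $|_j$ denotes the prefix of length $j$, and $\mathcal T_n$ is closed
under prefixes and decidable uniformly in $n$.

\section{Reduction to a game of perfect information}\label{s:red}
\begin{definition}
The \emph{atomic game} for a goal $V$ is played by a \emph{controller} and
the environment, with perfect information, in infinitely many rounds. In
each round the environment fires a finite, possibly empty, sequence of
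uncontrollable events. Then the controller fires one controllable event or
passes. The controller wins if the resulting firing sequence, the
\emph{outcome}, is in $V$ or is not fair.
\end{definition}
This is the counterpart of the turn-based game of \cite{ABP21}, with the
users merged into one player and the environment acting as a fair
scheduler. For regular $V$ it is a game on a finite graph with an
$\omega$-regular winning condition, so its winner is computable
\cite{BL69}.

\begin{definition}
A firing sequence $s'$ is a \emph{postponement} of $s$ if it has the same
run, and each controllable event is preceded in $s'$ by all the events that
precede it in $s$. We write $W^\circ$ for the set of firing sequences all of
whose postponements are in $W$.
\end{definition}
Controllable events occur in the same order in $s$ and $s'$. Since $s$ is a
postponement of itself, $W^\circ\subseteq W$.

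\begin{theorem}\label{th:red}
For every distributed net system and every goal $W$, the following are
equivalent.
\begin{enumerate}
\item The users win $W$.
\item The controller wins the atomic game for $W^\circ$.
\item The users win $W$ with strategies that depend only on the last view.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 3 implies 1.

\emph{1 implies 2.} The controller consults the users cyclically, one per
round. In round $n$ it presents the current cut $v_n$ as a view, and plays
the answer. Let $s$ be a fair outcome and $s'$ a postponement of $s$. We
turn $s'$ into a play by inserting these turns, in their original order.

A turn that fires an event takes place at the position of that event. The
current cut then contains its view, by the definition of postponement. A
waiting turn that is followed by a firing turn is placed just before the
first such turn, whose view contains its own. Any remaining turns are placed
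one after the other, turn $n$ at a point where $v_n$ and the first $n$
events of $s'$, as far as they exist, have occurred.

Each view contains the events fired in earlier turns, and the views of each
user exhaust the run. Moreover $s'$ is fair, having the same run as $s$. So
we have a play, and $s'\in W$.

\emph{2 implies 3.} Let $\sigma$ be a winning strategy of the controller.
The \emph{scan} of a run $R$, finite or infinite, simulates the atomic game
from the empty cut. Each round has two parts.
\begin{itemize}
\item The uncontrollable transitions are examined in a fixed order. Suppose
that the one examined labels an event $e$ enabled at the simulated cut. If
$e\in R$, it is fired. If $e$ is in conflict with an event of $R$, it is
skipped. Otherwise the scan stops.
\item Then $\sigma$ is consulted. If it passes, the round ends. If it
chooses an event $e\in R$, this is fired. If it chooses $e\notin R$, the
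scan stops and \emph{requests} $e$.
\end{itemize}
The simulated cut is always contained in $R$. A reason for firing or
skipping an event remains valid when $R$ grows. Hence, if $v\subseteq R$,
the scan of $v$ is an initial part of the scan of $R$.

On a view $v$, user $u$ fires $e$ if the scan of $v$ requests $e$, and $e$
is an event of $u$ enabled at $v$. Otherwise it waits. Consider a play with
firing sequence $s'$ and run $R$. Each controllable event of $R$ was
requested by the scan of some view. Therefore:
\begin{quote}
$(*)$ the scan of $R$ fires every controllable event $e\in R$, and the
simulated cut just before $e$ is contained in the view on which $e$ was
chosen.
\end{quote}

We claim that the scan of $R$ never stops. If it stopped at an
uncontrollable event $e$, then $R\cup\{e\}$ would be a run, against
fairness. Suppose that it stops at a cut $\gamma$, requesting an event
$e\notin R$ of user $u$. By $(*)$, the set $R\setminus\gamma$ contains no
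controllable event. Up to this point the scan has relied on finitely many
events of $R$. Every late view of $u$ contains them, so its scan requests
$e$, and it enables $e$ by (N2). Then $u$ fires $e$, a contradiction.

The scan thus produces an outcome $s$ of $\sigma$. Its run is all of $R$.
Otherwise take a minimal event of $R$ that is missing from $s$. It is
uncontrollable by $(*)$, and it is enabled at all late cuts of $s$, so the
scan would examine and fire it. Hence $s$ is fair, and $s\in W^\circ$. By
$(*)$, the sequence $s'$ is a postponement of $s$, so $s'\in W$.
\qed\end{proof}

Condition 2 does not depend on how the controllable transitions are divided
among the users. So merging the users into one never changes the winner.
For a run goal we have $W^\circ=W$, and the delays are irrelevant as well.
Goals on markings are different, because the markings visited depend on the
interleaving.

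\section{Goals for which the game is decidable}\label{s:dec}
\subsection{Goals that are not affected by delays}
\begin{theorem}\label{th:harmless}
Let $\FF$ be closed under subsets, and let
$W=\al\phi\cap\mathrm{Mul}(\FF,\chi)$. The users win $W$ if and only if the
controller wins the atomic game for $W$. For fixed $\FF$, this is decidable
in exponential time.
\end{theorem}
With a single colour, the theorem covers pure safety goals.
\begin{proof}
We first present the atomic game for $W$ on a finite graph. A vertex is a
marking together with the player to move. The environment either fires a
transition and keeps the move, or hands the move over. We forbid passing at
a quiet marking that is not a deadlock: such a pass only repeats the
position, and a winning controller cannot repeat it forever. Vertices
violating $\phi$ become losing sinks, since the environment can complete any
finite history to a fair outcome. The controller wins iff the path avoids
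these sinks and eventually stays in one of the following sets:
\begin{itemize}
\item the vertices of the environment (a round never ends);
\item for some uncontrollable $t$, the vertices enabling $t$ (the outcome is
not fair);
\item for some $B\in\FF$, the vertices with a colour in $B$.
\end{itemize}
This is a Rabin condition, so if the controller wins, it has a winning
strategy that depends only on the current vertex \cite{Zie98}. The opponent
has a generalized B\"uchi condition, so the winner is computable in time
polynomial in the size of the graph and the number of sets.

Since $W^\circ\subseteq W$, by Theorem~\ref{th:red} it remains to turn such
a memoryless strategy $\sigma$ into one that wins $W^\circ$. Let $H$ be the
graph of the markings reachable from $m_0$ by firing, at each marking $m$,
either an uncontrollable transition or $\sigma(m)$. Against $\sigma$, the
environment can follow any path of $H$. In particular all vertices of $H$
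satisfy $\phi$. Call a strongly connected component $Q$ of $H$ \emph{good}
if $\chi(Q)\in\FF$. Let $\sigma'$ pass at the non-quiet markings of good
components, and agree with $\sigma$ elsewhere.

Let $s$ be a fair outcome of $\sigma'$. It is not blocked, and its markings
eventually stay in a component $Q$. This component is good. Otherwise
$\sigma'=\sigma$ on $Q$. Against $\sigma$, the environment could then go to
$Q$ and repeat forever a closed walk that visits all of $Q$ and includes a
complete round of $s$. As $s$ is fair, each uncontrollable transition is
disabled somewhere in $Q$. The outcome would be fair, with
$\chi(Q)\notin\FF$ as its set of recurrent colours, a contradiction.

Let $s'$ be a postponement of $s$, and $\gamma$ a prefix of $s'$. Let
$\gamma^-$ be the prefix of $s$ that ends with the last controllable event
of $\gamma$, or the empty cut if there is none. Then
$\gamma^-\subseteq\gamma$, and all events of $\gamma\setminus\gamma^-$ are
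uncontrollable. So $\mu(\gamma)$ is a vertex of $H$, and satisfies $\phi$.

For all sufficiently late $\gamma$, we now find prefixes
$\gamma_1,\gamma_2$ of $s$ with markings in $Q$, such that
$\gamma_1\subseteq\gamma\subseteq\gamma_2$ and all events of
$\gamma_2\setminus\gamma_1$ are uncontrollable.
\begin{itemize}
\item If $s$ has finitely many controllable events, let $\gamma_1$ be a
fixed prefix that contains them all and after which $s$ stays in $Q$. Let
$\gamma_2$ be any prefix containing $\gamma$.
\item Otherwise let $\gamma_1=\gamma^-$, and let $\gamma_2$ end just before
the next controllable event of $s$. Since $\sigma'$ moves at
$\mu(\gamma_2)\in Q$, this marking is quiet. A minimal event of
$\gamma\setminus\gamma_2$ would be uncontrollable and enabled at
$\gamma_2$. Hence $\gamma\subseteq\gamma_2$.
\end{itemize}
Thus $\mu(\gamma)$ lies on a path of $H$ from $Q$ to $Q$, and belongs to
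$Q$. The recurrent colours of $s'$ form a subset of $\chi(Q)$, hence a
member of $\FF$. So $s'\in W$.
\qed\end{proof}

\subsection{Reachability of conjunctions}
Fix a firing sequence $s$. Let $\preceq$ be the partial order on its run
generated by causality and by the pairs $(e,e')$ such that $e'$ is
controllable and follows $e$ in $s$. The postponements of $s$ are the
sequences that list its run and respect $\preceq$. Their prefixes are the
finite lower sets of $\preceq$. For each event $e$, the set
${\downarrow}e=\{e'\mid e'\preceq e\}$ is finite.

Let $\psi$ be a conjunction of \emph{literals}, that is, of places and
negated places. By (N1), the events that change the value of a literal form
a chain. A \emph{gap} of that literal is a pair $(a,b)$. Here $a$ is an
event making the literal false, or $\bot$ if it is false initially, and $b$
is the next event of the chain, or $\top$ if there is none. A prefix
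$\gamma$ of a postponement falsifies $\psi$ iff $a\in\gamma\cup\{\bot\}$ and
$b\notin\gamma$ for some gap $(a,b)$.

Form a graph on the gaps, with an edge $(a,b)\to(a',b')$ whenever $b$ is an
event and $b\prec a'$ does not hold. We put ${\downarrow}\bot=\emptyset$.
The next lemma adapts the interval criterion of Garg and Waldecker
\cite{GW96} to infinite runs.

\begin{lemma}\label{l:gaps}
Some postponement of $s$ never satisfies $\psi$ iff there is a walk that
starts at a gap $(\bot,b)$ and either ends at a gap $(a,\top)$, or is
infinite and visits each gap finitely often.
\end{lemma}
\begin{proof}
Given such a postponement, let $(a_0,b_0)$ witness that the empty cut
falsifies $\psi$. While $b_j\ne\top$, let $(a_{j+1},b_{j+1})$ be a witness
for the prefix ending with $b_j$. Then $a_{j+1}$ does not come after $b_j$,
whereas $b_{j+1}$ does. This gives a walk through distinct gaps.

Conversely, take a walk $(a_j,b_j)_j$. We first thin it out. Suppose we have
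kept index $j$, with $b_j\neq\top$. Let $l\ge j$ be the last index such that
$b_l\in{\downarrow}b_j$, and keep $l+1$ next. There is an edge from gap $j$
to gap $l+1$, because $b_j\prec a_{l+1}$ would imply $b_l\prec a_{l+1}$.
After renumbering, $b_l\notin{\downarrow}b_j$ whenever $j<l$.

Let $D_j$ be the set of events $e$ such that $b_l\notin{\downarrow}e$ for
all $l\ge j$. These lower sets increase with $j$ and exhaust the run. A
finite lower set $\gamma\subseteq D_j$ with $a_j\in\gamma\cup\{\bot\}$
falsifies $\psi$. If $b_j\ne\top$, then $b_j\in D_{j+1}$ and
\[
({\downarrow}b_j\cup{\downarrow}a_{j+1})\setminus\{b_j\}\subseteq D_j .
\]
For events strictly below $b_j$, this follows from the thinning. For
$e\preceq a_{j+1}$ with $e\ne b_j$, the edge excludes $b_j\preceq e$. If
$b_l\preceq e$ with $l>j$, then $b_l\preceq a_{j+1}\prec b_{j+1}$, which the
thinning excludes as well.

We build the postponement in stages. At stage $j$ we list the missing events
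of the displayed set, together with the missing ones among the first $j$
events of $s$ that lie in $D_j$, in an order respecting $\preceq$. Then we
list $b_j$. If $b_j=\top$, we instead list all remaining events in the order
of $s$. Every event is eventually listed, and every prefix falsifies
$\psi$.
\qed\end{proof}

\begin{theorem}\label{th:dec}
It is decidable whether the users win a given finite intersection of goals
of the following kinds: regular run goals; $\al\phi$;
$\mathrm{Mul}(\FF,\chi)$ with $\FF$ closed under subsets; $\ev\psi$ with
$\psi$ a conjunction of literals.
\end{theorem}
\begin{proof}
We have $(W_1\cap W_2)^\circ=W_1^\circ\cap W_2^\circ$. By
Theorem~\ref{th:red} it suffices to show that $W^\circ$ is effectively
regular for each kind. For run goals, including the exclusion of blocked
sequences, $W^\circ=W$.

By (N1), the order $\preceq$ is MSO-definable on the word $s$. So is the
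marking of a finite lower set, since the value of a place is fixed by the
last event of the set adjacent to it, or by $m_0$ if there is none. The goal
$(\al\phi)^\circ$ says that all finite lower sets satisfy $\phi$.

For a Muller goal, let $B$ be the set of colours $c$ such that every finite
set of events of $s$ is contained in a finite lower set of colour $c$. The
recurrent colours of any postponement lie in $B$, and some postponement sees
all of $B$ infinitely often. So $W^\circ$ says that $B\in\FF$, which is
MSO-definable.

For $\ev\psi$ we use Lemma~\ref{l:gaps}. A gap is named by a literal and a
position or $\bot$. Edges are MSO-definable, and so is reachability within a
definable set of gaps. This handles finite walks. An infinite walk as in the
lemma exists iff there is an infinite set of gaps of one literal, ordered by
position, such that:
\begin{itemize}
\item the first is reachable from a gap $(\bot,b)$, and each reaches the
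next;
\item for every position $p$, all but finitely many reach the next through
gaps that start after $p$.
\end{itemize}
In one direction, take a subsequence of the walk. In the other, join
consecutive gaps by walks whose earliest gap starts as late as possible.
This condition is MSO-definable.
\qed\end{proof}

\section{Goals for which the game is highly undecidable}\label{s:hard}
Fix a $\Sigma^1_2$ set $S$. From $n\in\mathbb N$ we compute a counter
machine, then a finite automaton, and finally a net in which the user wins
iff $n\in S$. The user supplies the input of the machine. The counters and
the control state are stored in the relative progress of components of the
environment.

\subsection{A counter machine}
Our machines are nondeterministic, and their counters range over the
integers. An instruction increments or decrements a counter, tests it for
zero, makes a nondeterministic jump, or reads the next input letter. There
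is no acceptance condition. The input alphabet is $\Delta=\{0,1,\$\}$.

A Muller goal ignores finitely many errors in a simulation, so we need a
machine that is sound from every configuration.

\begin{lemma}\label{l:machine}
From $n$ one can compute a two-counter machine $M_n$ such that:
\begin{enumerate}
\item[(a)] if $n\in S$, there is $x\in\Delta^\omega$ such that no
computation, from any configuration, reads an entire suffix of $x$;
\item[(b)] if $n\notin S$, every word of $\Delta^\omega$ is read entirely by
a computation that starts in the initial state with both counters at zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n\in S\Leftrightarrow\exists z\,\Psi(n,z)$, with $\Psi$ in $\Pi^1_1$.
Say that $x$ \emph{lists} $z$ if, for some $j$, it has the suffix
$z|_j\,\$\,z|_{j+1}\,\$\,z|_{j+2}\,\$\cdots$. A word lists at most one $z$,
and whether it lists one is an arithmetical property. Let $L_n$ be the set
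of words that list no $z$ satisfying $\Psi(n,z)$. Thus $x\in L_n$ iff $x$
lists nothing or lists some $z$ with $\neg\Psi(n,z)$. This is a $\Sigma^1_1$
relation, so it has the form~(\ref{e:nf}). We have
$L_n\ne\Delta^\omega$ iff $n\in S$. Two words with a common suffix are both
in $L_n$ or both outside it.

First consider a machine with several counters over $\mathbb N$ and a single
input instruction, at which it starts. Under a computable bijection, its
first counter codes a pair $(a,b)\in\Delta^*\times\mathbb N^*$ with
$|a|=|b|$; zero codes the empty pair. After reading a letter $d$, the machine
empties its other counters, guesses a number $i$, and halts unless
$(ad,bi)\in\mathcal T_n$. It then stores the code of $(ad,bi)$ and returns to
the input instruction.

By~(\ref{e:nf}), every word of $L_n$ is read entirely from the initial
configuration. Conversely, suppose that a computation from any configuration
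reads all of $y\in\Delta^\omega$, and holds $(a,b)$ at its first input. Then
$ay\in L_n$, so every word with suffix $y$ is in $L_n$. Hence this machine
satisfies (b), and also (a) with any $x\notin L_n$.

Now apply Minsky's simulation \cite{Min67}. One counter holds a positive
integer, whose exponents at the first few primes are the simulated counters.
Other prime factors do not affect the simulation. The second counter is
auxiliary. Before each simulated instruction, $M_n$ verifies that the second
counter is zero and the first is not. It then transfers the first counter to
the second and back, which does not terminate on a negative value. After one
successful verification the simulation is faithful, whatever the starting
configuration was.
\qed\end{proof}

\subsection{Storing the counters in an interleaving}
The environment will write three infinite \emph{tapes} $w_0,w_1,w_2$ over
$\{\circ,\#\}$. We call $\#$ a \emph{marker}, and the letters between two
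consecutive markers a \emph{block}. Counter $i$ will be the amount by which
tape $i$ is ahead of tape $0$. For this the tapes must agree and have long
blocks. Let $\theta$ be the morphism with $\theta(\circ)=\circ\circ$ and
$\theta(\#)=\#\circ$. We define two tests.
\begin{description}
\item[Test 1.] The three tapes have a common suffix.
\item[Test 2.] Some suffix of $w_1$ is the image under $\theta$ of a suffix
of $w_0$.
\end{description}
Both are passed if each tape is
$h=\#\;\#{\circ}\;\#{\circ}^3\;\#{\circ}^7\cdots$, since $\theta(h)$ is $h$
without its first letter.

The user will write a word $y$ over $\Delta\cup\{!_1,!_2\}$. By writing
$!_i$ infinitely often, it claims that Test $i$ fails. We regard the
alphabets of $y,w_0,w_1,w_2$ as disjoint. A \emph{shuffle} of these words is
an infinite word that has them as its four projections.

We define a nondeterministic finite automaton $\Aut_n$ with no acceptance
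condition. It \emph{reads} an infinite word if it has an infinite path with
that label. It starts with a \emph{prelude}, in which it consumes any tape
letters, and then any letters of the user. After that it enters one of three
modes, and never leaves it.
\begin{description}
\item[Modes 1 and 2.] In mode $i$ it performs \emph{checks} and
\emph{flushes}, in any order. A flush consumes any word of letters of the
user that ends with $!_i$. A check of mode 1 consumes the same letter from
each tape. A check of mode 2 consumes a letter $c$ from tape 0, the word
$\theta(c)$ from tape 1, and any letter from tape 2.
\item[Mode 3.] It stores a state of $M_n$, at first the initial one. It
repeatedly performs a \emph{sweep}, followed by at most one instruction of
$M_n$. A sweep consumes one letter from each tape, and repeats this until the
letter from tape 0 is a marker. To increment counter $i\in\{1,2\}$, it
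consumes one more letter from tape $i$. To decrement it, it consumes one more
letter from each of the other two tapes. A test declares counter $i$ to be
zero iff the last letter from tape $i$ was a marker. An input instruction
consumes a letter of the user, which must be in $\Delta$.
\end{description}
We take $\Aut_n$ to consume exactly one letter in each step.

\begin{lemma}\label{l:aut}
\begin{enumerate}
\item[(a)] Let $n\in S$, and let $x$ be as in Lemma~\ref{l:machine}. Let
$w_0,w_1,w_2$ be any infinite tapes. Suppose that the letters of $y$ in
$\Delta$ spell $x$, and that, for $i=1,2$, the letter $!_i$ occurs infinitely
often in $y$ iff Test $i$ fails. Then $\Aut_n$ reads no suffix of any shuffle
of $y,w_0,w_1,w_2$, from any state.
\item[(b)] Let $n\notin S$. For every finite or infinite $y$ and all numbers
$r_1,r_2,\dots$, the automaton reads from its initial state a shuffle of
$y,h,h,h$ in which the $j$-th letter of $y$ is preceded by at least $r_j$
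letters of each tape.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose there is such a path. All four projections are infinite, so the
path does not stay in the prelude, and every flush and every sweep ends. In
mode $i\in\{1,2\}$ there are infinitely many flushes, so $!_i$ occurs
infinitely often. But the checks show that Test $i$ is passed, a
contradiction.

In mode 3 no letter $!_i$ is consumed, so both tests are passed. There are
infinitely many sweeps, so a common suffix $w$ of the tapes has infinitely
many markers. Let $l_j$ be the length of its $j$-th block. By Test 2 there is
an integer $d$ with $l_{j+d}=2l_j+1$ for all large $j$. Clearly $d\neq0$, and
$d<0$ would give an infinite decreasing sequence of lengths. So $d\ge1$, and
$l_j$ grows exponentially.

Once all tapes have entered $w$, let $p_i$ be the position in $w$ of the last
letter consumed from tape $i$. Put $c_i=p_i-p_0$ for $i=1,2$. Sweeps preserve
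these integers, and increments and decrements change them as intended. When a
sweep ends on the $j$-th marker of $w$, we have $|c_i|\le j+O(1)$. For large
$j$ this is less than the length of either adjacent block. So the last letter
from tape $i$ is a marker iff $c_i=0$. From some point on, the path therefore
follows a computation of $M_n$ that reads an entire suffix of $x$. This
contradicts Lemma~\ref{l:machine}(a).

(b) If some $!_i$ occurs infinitely often in $y$, use mode $i$. For $i=2$,
first consume one letter of tape 1 in the prelude. Perform sufficiently many
checks, and at least one, before each flush.

Otherwise $y=y'y''$, where $y'$ is finite and $y''$ is empty or in
$\Delta^\omega$. In the prelude, consume long prefixes of equal length from
the three tapes, and then $y'$. If $y''$ is empty, perform checks of mode 1
forever. If not, enter mode 3 and follow a computation of $M_n$ that reads
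$y''$. Before each input instruction, insert sufficiently many sweeps with no
instruction. Here $c_1=c_2=0$ at the start, so $|c_i|<j$ at the $j$-th marker
of $h$. If the prefixes were long enough, all zero tests are correct.
\qed\end{proof}

\subsection{Construction of the net}
It remains to store the state of $\Aut_n$ in an interleaving too. We use
seven independent \emph{components}. Each is a finite directed graph, whose
vertices and edges we call \emph{positions} and \emph{moves}.

Four components are \emph{writers}, one for each of $y,w_0,w_1,w_2$. The
positions of a writer are the pairs $(c,r)$, where $c$ is a letter of its
alphabet and $r\in\mathbb Z_3$. For all $c,c',r$ there is a move from $(c,r)$
to $(c',r+1)$, which \emph{writes} $c'$. Starting positions are fixed
arbitrarily.

A \emph{node} is a pair $\nu=(q,\pi_\nu)$, where $q$ is a state of $\Aut_n$
and $\pi_\nu$ gives the positions of the four writers. We write
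$(q,\pi)\to(q',\pi')$ if one move of one writer leads from $\pi$ to $\pi'$,
and $\Aut_n$ can go from $q$ to $q'$ on the letter written. Number the nodes
$0,\dots,K-1$, where node $0$ consists of the initial state and the starting
positions.

The other three components are directed cycles, which start at position $0$.
Two of them, $X$ and $Y$, have length $2K$. Position $2\nu$ \emph{names} node
$\nu$, and odd positions name nothing. The third, $Z$, has length $4$. A
tuple of positions of all seven components is \emph{legal} in the following
cases, for some nodes $\nu,\nu'$.
\[
\begin{array}{c|c|c|c|c}
\ Z\ & X & Y & \text{writers} & \ \text{condition}\\\hline
0 & \text{names }\nu & \text{arbitrary} & \pi_\nu & \\
1 & \text{names }\nu & \ \text{names }\nu'\ & \ \pi_\nu\text{ or }\pi_{\nu'}\ & \nu\to\nu'\\
2 & \ \text{arbitrary}\ & \text{names }\nu & \pi_\nu & \\
3 & \text{names }\nu' & \text{names }\nu & \pi_\nu\text{ or }\pi_{\nu'} & \nu\to\nu'
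\end{array}
\]

\begin{lemma}\label{l:legal}
\begin{enumerate}
\item[(a)] Let an infinite sequence of moves be divided into segments, in
each of which every component moves at most once. Suppose that $Z$ moves
infinitely often, and that each segment ends in a legal tuple. Then $\Aut_n$
reads a suffix of the written word from some state.
\item[(b)] Every word that $\Aut_n$ reads from its initial state is written
by a sequence of moves from the starting positions that visits only legal
tuples. Moreover, each of $X,Y,Z$ moves at least $\lfloor j/2\rfloor$ times
before the $j$-th letter is written.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the tuples at the ends of the segments, beginning with one where
$Z=0$. The component $Z$ goes through its values cyclically and skips none.
The position of $X$ is even when $Z\in\{3,0,1\}$, so $X$ does not move
between two consecutive tuples of this kind. The same holds for $Y$ when
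$Z\in\{1,2,3\}$.

Hence, while $Z$ goes through $0,1,2$, the table refers to two fixed nodes
$\nu\to\nu'$. The writers start at $\pi_\nu$, end at $\pi_{\nu'}$, and are
seen nowhere else. They cannot return from $\pi_{\nu'}$ to $\pi_\nu$ in one
segment, because of the count modulo 3. So they make exactly one move, the
one of the edge $\nu\to\nu'$. In the same way, while $Z$ goes through
$2,3,0$, they make exactly the move of an edge $\nu'\to\nu''$, and then $X$
names $\nu''$. Continuing, we get an infinite path of $\Aut_n$ labelled by
the letters written.

(b) Follow the corresponding path of nodes. For an edge $\nu\to\nu'$ taken
when $Z=0$, advance $Y$ by at least one move until it names $\nu'$. Then move
$Z$, write the letter, and move $Z$ again. When $Z=2$, do the same with $X$
in place of $Y$.
\qed\end{proof}

Fix $N\ge2$. The net $\Sigma_{n,N}$ has places $(p,0),\dots,(p,N-1)$ for each
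position $p$ of each component. For $i<N-1$, a \emph{padding} transition
takes a token from $(p,i)$ to $(p,i+1)$. For each move from $p$ to $p'$, a
transition takes a token from $(p,N-1)$ to $(p',0)$. Initially $(p,0)$ is
marked for the seven starting positions $p$. The single user $u$ owns the
writer of $y$, and the environment owns the rest. The net is a disjoint union
of seven state machines with one token each, so it is a contact-free
distributed net system.

A reachable marking determines a tuple of positions. It also determines a
\emph{phase}, the sum of the seven second coordinates modulo $N$, which
equals the number of transitions fired modulo $N$. Let $\phi$ say that the
phase is $0$ and the tuple is not legal.

\begin{proposition}\label{p:net}
If $n\in S$, the user has a strategy on $\Sigma_{n,N}$ under which $\phi$
holds infinitely often in every play. If $n\notin S$, every strategy admits a
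play in which $\phi$ never holds.
\end{proposition}
\begin{proof}
By fairness, each component of the environment fires infinitely often in
every play.

Let $n\in S$, and take $x$ from Lemma~\ref{l:machine}. A \emph{candidate} for
Test $i$ is a choice of starting points for the suffixes in that test. A
wrong candidate is refuted by finite prefixes of the tapes, hence by all late
views. A correct one is never refuted. The user fixes an enumeration of the
candidates for each test, and fires a transition at every turn. It repeats
the following. It writes the next letter of $x$. Then, for $i=1,2$, if its
view refutes the current candidate for Test $i$, it writes $!_i$ and passes
to the next candidate. The word $y$ so written satisfies the hypothesis of
Lemma~\ref{l:aut}(a).

Suppose that $\phi$ holds only finitely often in some play. From some point
on, the tuple is legal after every $N$-th transition. Among $N$ consecutive
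transitions each component makes at most one move, since its moves are
separated by $N-1$ padding transitions. By Lemma~\ref{l:legal}(a), the
automaton reads a suffix of the written word. This contradicts
Lemma~\ref{l:aut}(a).

Let $n\notin S$. By Theorem~\ref{th:red}, it suffices to show that the
controller does not win the atomic game for $(\ev\phi)^\circ$. In each round
let the environment fire one transition of each of its six components,
writing $h$ on all tapes. The outcome $s$ is fair. Let $y$ be the word
written by the controller, with its $j$-th letter written in round $r_j$.

Apply Lemma~\ref{l:aut}(b) and then Lemma~\ref{l:legal}(b). We obtain a
sequence of moves through legal tuples that writes $y,h,h,h$. The $j$-th
letter of $y$ comes after at least $r_j$ letters of each tape, hence after at
least $r_j$ moves of each of $X,Y,Z$. Insert immediately before each move its
$N-1$ padding transitions. If $y$ is finite, the controller may have fired
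some further padding transitions; insert these at a sufficiently late point.

In the resulting firing sequence $s'$, every component fires the same
sequence of transitions as in $s$. So $s'$ has the same run. The $j$-th move
of the user and its padding are preceded by at most $r_j$ transitions of each
other component in $s$, and by at least $r_j$ in $s'$. Thus $s'$ is a
postponement of $s$, and $\phi$ never holds in it.
\qed\end{proof}

\subsection{The dichotomy}
\begin{theorem}\label{th:main}
Consider the problem of deciding whether the users win a goal on a given
distributed net system.
\begin{enumerate}
\item For the goals $\ev\phi$, where $\phi$ is a given Boolean formula over
places, the problem is $\Sigma^1_2$-complete.
\item Fix a Muller condition $\FF$, and consider the goals
$\mathrm{Mul}(\FF,\chi)$ with $\chi$ given. If $\FF$ is closed under subsets,
the winner is always that of the atomic game, and the problem is decidable in
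exponential time. Otherwise the problem is $\Sigma^1_2$-complete.
\end{enumerate}
Both hardness results hold for one user and disjoint unions of seven state
machines with one token each.
\end{theorem}
\begin{proof}
Strategies and plays are coded by sequences of natural numbers. For the goals
considered, it is an arithmetical property that a sequence is a play of given
strategies and violates the goal. Winning means that there exist strategies
such that no sequence has this property, so the problems are in
$\Sigma^1_2$.

Hardness in item 1 is Proposition~\ref{p:net} with $N=2$, since
$\Sigma_{n,N}$ and $\phi$ are computable from $n$. The first half of item 2
is Theorem~\ref{th:harmless}.

Suppose that $\FF$ is not closed under subsets. Adding one colour at a time,
we find a non-empty set $A=\{c_1,\dots,c_{N-1}\}\notin\FF$ and a colour
$c\notin A$ with $A\cup\{c\}\in\FF$. In $\Sigma_{n,N}$, give colour $c_i$ to
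the markings of phase $i\ge1$. Give a marking of phase $0$ colour $c$ if it
satisfies $\phi$, and colour $c_1$ otherwise. The recurrent colours of a play
are $A\cup\{c\}$ if $\phi$ holds infinitely often, and $A$ otherwise. By
Proposition~\ref{p:net}, the user wins iff $n\in S$.
\qed\end{proof}

\begin{corollary}
ATL formulas built from places by Boolean connectives and $\coal{U}\al$ have
the same value with delays as in the atomic game, and can be checked in
exponential time. Checking a formula $\coal{U}\ev\phi$ with $\phi$ Boolean is
$\Sigma^1_2$-complete. There is a net on which such a formula holds, but no
computable strategy wins.
\end{corollary}
\begin{proof}
For the first claim, apply Theorem~\ref{th:harmless} to each subformula and
each reachable marking; the time is polynomial in the size of the marking
graph, the net and the formula. The second claim is
Theorem~\ref{th:main}. For the third, the existence of a computable winning
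strategy is a $\Pi^1_1$ property, so it cannot coincide with a
$\Sigma^1_2$-complete one.
\qed\end{proof}

\section{Related works and conclusions}\label{s:last}
We have removed the atomic observation from the game of \cite{ABP21}, and
classified the Muller conditions for which the game stays decidable. They
are exactly those for which the removal never changes the winner. Indeed, for
any other condition the decidable atomic game must disagree with ours on some
net.

The closest work is \cite{ABP22}, where the authors of \cite{ABP21} also take
delays into account. They consider one user without memory, who may rely only
on observable places that the environment cannot unmark, and give a method to
decide the game. Here the strategies are arbitrary. Letting a player add
causes to its own events, and to nothing else, is in the spirit of the
concurrent strategies of Rideau and Winskel \cite{RW11}. In the asynchronous
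synthesis of Pnueli and Rosner \cite{PR89}, a single module samples actual
values of its input, and the problem is decidable. Games with bounded or
fixed delays are studied in \cite{BB15,FKWZ23}.

Synthesis is undecidable with causal memory \cite{Gim22}, in Petri games with
good and bad markings \cite{FGHO22}, and over lossy links \cite{BBF26}. These
results use at least two controlled processes with different information.
Timed games under delayed control are undecidable when the schedule of
pending actions is unbounded \cite{LZ25}. Theorem~\ref{th:main} needs only
one user, who eventually sees everything, and uses neither clocks nor
synchronization.

Several of our tools have earlier sources. Quantifying over interleavings was
shown to cause undecidability in partial order logics by Alur and Peled
\cite{AP99}. Finkel \cite{Fin09} proved that universality of two-tape B\"uchi
automata is $\Pi^1_2$-complete, and the idea of simulating counters by heads
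on words with growing blocks comes from that line of work. In our setting the
opponent writes the tapes, there is no automaton in the goal, and the
simulation must survive both finitely many errors and arbitrary waiting by
the user. The scan of Theorem~\ref{th:red} follows Lamport's idea of letting
all processes compute the same total order of events \cite{Lam78}.
Lemma~\ref{l:gaps} builds on predicate detection and predicate control for
finite computations \cite{GW96,TG04}.

The results depend on the assumptions of the model. The scan needs every
event to be observable, and the environment to be fair: together these let a
user find out that an event will not occur. The lower bound uses delays of
unbounded length. We have treated only the coalition of all users. We do not
know whether reachability is decidable for a disjunction of two conjunctions,
as in Example~\ref{ex:two}, nor how many components are needed for
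undecidability.

\end{document}
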